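# Spectral Buckets: A Numeric Method for r-Fold Tight Differential Privacy with Hidden Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many privacy-enhancing systems keep state that an attacker never sees, such as stored noise, a queue, or the load of a machine. Repeated observations of such a system are dependent. The ratio buckets of Meiser and Mohammadi, and the fast accountants that followed them, bound r-fold approximate differential privacy (ADP) by composing independent observations. Known general methods for hidden state need time polynomial in the number r of observations.

We remove the independence assumption and keep a polylogarithmic running time. For every system with K hidden states, we deterministically compute upper and lower bounds on the tight δ(ε). They are accurate up to a shift η in ε and an additive error τ in δ. The running time is $((K+\varepsilon+\log(r/\tau))/\eta)^{O(K)}$ times a polynomial in the input length. No mixing assumption is needed. For fixed K, a sequence of r different rounds is handled in time nearly linear in r. We also show that the exponent O(K) is optimal under the Exponential Time Hypothesis, and that dropping the shift makes the problem NP-hard already for K = 4.

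## 1 Introduction

A privacy analysis of a long-running system has to determine how much an attacker learns from a very large number r of observations. Meiser and Mohammadi [14] introduced a numeric method for this task. They sort events into buckets by their likelihood ratio and compose bucket lists along a tree. Their main result [14, Theorem 2] gives bounds $\delta^{\mathrm{low}}\le\delta(\varepsilon)\le\delta^{\mathrm{up}}$ for a pair of product distributions. Later work made such bounds provably accurate and much faster [8, 9].

These results use the fact that the privacy loss of independent observations is a sum of independent terms. Dependent distributions are left as future work in [14, Section 3.4]. With hidden state, the loss caused by one observation can depend on all earlier ones, and there is no distribution to convolve.

### 1.1 Contribution

We extend the main theorem of [14] to systems with an arbitrary finite hidden memory, and we add a guarantee on the gap between the bounds. Our contribution has three parts.

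First, we represent a block of observations by a matrix that we call its *spectral buckets*. Composition is a matrix product followed by a clipping step, which keeps repeated squaring stable.

Second, we prove that spectral buckets yield bounds with

$$\delta(\varepsilon+\eta)-\tau\;\le\;\delta^{\mathrm{low}}\;\le\;\delta(\varepsilon)\;\le\;\delta^{\mathrm{up}}\;\le\;\delta(\varepsilon-\eta)+\tau. \tag{1}$$

This is the form of guarantee known for independent observations [8, 9]. For a fixed number K of hidden states, the running time is polynomial in $\log r$, $\log(1/\tau)$, $\varepsilon$ and $1/\eta$ (Theorem 1 and Corollary 1). To our knowledge, no earlier method for this model is polylogarithmic in r.

Third, we prove that the exponent must grow linearly in K and that the shift η is necessary, under standard complexity assumptions (Theorem 2).

### 1.2 Discussion of our result

The hidden state may be periodic, may never change, or may change on several very different time scales. Apart from their bit length, the transition probabilities do not affect the running time. The logarithmic dependence on $1/\tau$ matters because the values of δ used in practice are tiny.

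As in [14, Theorem 2], we compare two scenarios that are fixed in advance. We do not optimize over attackers who choose inputs adaptively. Independent observations are the case K = 2 with diagonal matrices, and there the accountants of [8, 9] have a better dependence on η. Our result is a complexity bound: we have not implemented the method or optimized the powers of the logarithms.

### 1.3 Hidden memory in differential privacy

Consider a client that stores a noisy copy of a secret bit and reports a freshly randomized version of that copy in every round, as in RAPPOR [4]. If the copy is never redrawn, the leakage is bounded by that of the copy. Treating the reports as independent would instead predict δ → 1. If the copy is redrawn with a small probability in each round, we obtain a system with four hidden states (secret bit and stored bit) and a very long memory.

Ignoring dependence can also be unsound. One fair bit repeated r times and r fresh fair bits agree in each single round, yet they satisfy $\delta(\varepsilon)\ge1-e^{\varepsilon}2^{1-r}$.

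## 2 Related work

**Numeric composition.** Koskela, Jälkö and Honkela [13] compose privacy loss distributions with the FFT. Gopi, Lee and Wutschitz [9] achieve (1) for self-composition in time $\tilde O(\sqrt r)$. Ghazi, Kamath, Kumar and Manurangsi [8] reduce this to $\mathrm{polylog}(r)$ for a broad class of mechanisms, and to $\tilde O(r)$ for r different mechanisms. Zhu, Dong and Wang [19] compose characteristic functions of dominating pairs. Spectral buckets can be seen as a matrix analogue of these characteristic functions. Dominating every round separately remains sound under dependence, but it is not tight, as the first example of Section 1.3 shows.

**Hidden Markov models.** Kiefer [12] shows that approximating the total variation distance δ(0) of hidden Markov models, to a precision given in binary, is #P-hard and in PSPACE. For acyclic models he gives a sampling algorithm that is polynomial in the length and in the inverse additive error. Chistikov, Murawski and Purser [3] prove corresponding complexity bounds for δ(ε).

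**Total variation distance.** Feng, Liu and Liu [5] approximate δ(0) for fully observed Markov chains in time roughly quadratic in r. A mixture of product distributions [6] is a system whose hidden state never changes. For K components, Fu [7] gives a deterministic algorithm whose dependence on r is roughly $r^{2K+1}$. Bhattacharyya, Cormode, Fu and Meel [1] give a randomized algorithm, polynomial in r and K, that extends to structured probabilistic circuits. These works achieve relative error at ε = 0, which (1) does not imply. At ε = 1, relative error is NP-hard even for mixtures (Theorem 2).

**Transfer operators.** Analytic continuation is a classical tool for products of positive matrices; see Ruelle [16], Pollicott [15], and the complex cones of Rugh [17]. Expansions of transfer operators in analytic bases are used by Wormell [18] for expanding maps and by Braverman, Grigo and Rojas [2] for noisy systems. Measuring perturbations from a strong norm to a weak norm follows Keller and Liverani [11]. We borrow these ideas. The computational results among them rely on contraction, expansion or noise in the dynamics, and we have no usable bound of that kind. The clipping argument of Section 4.1 takes its place.

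## 3 Spectral buckets of a system with hidden memory

### 3.1 Informal description of spectral buckets

For a sequence of outputs, let $v_j$ be its probability when the system starts in state j. The vector v replaces the single ratio of [14]. One could round the ratios $v_j/v_K$ to a grid. However, an error made in one round is repeated r times, so the direct analysis needs a grid that grows polynomially with r.

We instead record how a block of rounds acts on analytic functions of v. Nonnegative matrices preserve complex sectors, so the domain of analyticity does not shrink with the length of the block. Hence a short Fourier expansion in the variables $\ln(v_j/v_K)$ is exponentially accurate for every block.

The resulting matrices have complex entries, and we have no useful bound on their high powers. We do know a bound on each entry of the exact matrix of any block. We enforce that bound after every multiplication. The error then grows exponentially only in the depth $\log r$ of the computation, and the accuracy of the expansion absorbs this growth.

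### 3.2 Differential privacy

We write $(x)_+=\max(x,0)$, and i denotes the imaginary unit.

**Definition 1 (Tight ADP).** For distributions A, B on a finite universe and $\varepsilon\in\mathbb R$, let

$$\delta_{A/B}(\varepsilon)=\sum_y\big(P_A(y)-e^\varepsilon P_B(y)\big)_+=\max_{X}\big(P_A(X)-e^\varepsilon P_B(X)\big),$$

where X ranges over all events. Let $\delta(\varepsilon)=\max(\delta_{A/B}(\varepsilon),\delta_{B/A}(\varepsilon))$.

For ε ≥ 0, δ(ε) is the least δ for which A and B are (ε, δ)-ADP [14, Lemma 1]. These functions are nonincreasing and take values in [0, 1]. They are also 1-Lipschitz, since $(p-e^{-\eta}q)_+\le(p-q)_++\eta p$ for $p,q,\eta\ge0$.

### 3.3 Composition with hidden memory

**Definition 2 (Steps).** A *step* with $K\ge2$ hidden states is a finite family $\mathcal M=(M_y)_y$ of nonnegative $K\times K$ matrices whose sum is row-stochastic. The *composition* of two steps is the step $\mathcal M\times\mathcal M'=(M_yM'_{y'})_{(y,y')}$.

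The entry $M_y(j,j')$ is the probability that the system, in state j, outputs y and moves to state j′. The attacker sees only the outputs.

**Definition 3 (Composition circuits).** A *composition circuit* is a rooted acyclic graph whose leaves are labeled with steps. Each inner node has an ordered pair of children, which may coincide, and denotes their composition. Let $(M_y)_y$ be the step at the root, and let the row vectors α, β be two initial distributions. The two scenarios are

$$P_A(y)=\alpha M_y\mathbf 1,\qquad P_B(y)=\beta M_y\mathbf 1 .$$

A circuit of depth h describes $r\le2^h$ rounds. Scenarios with different dynamics are covered by block-diagonal matrices. In particular, the products $\prod_kA_k$ and $\prod_kB_k$ of [14, Theorem 2] arise from the leaves $M_y=\mathrm{diag}(P_{A_k}(y),P_{B_k}(y))$ with α = (1, 0) and β = (0, 1).

**Parameters.** Fix a circuit of depth h, a value ε ≥ 0, and $\eta,\tau\in(0,1/2]$. Figure 1 lists the derived quantities.

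| Symbol | Meaning |
|---|---|
| $L=30+K+h+\lceil\varepsilon\rceil+\lceil\log_2\frac1{\eta\tau}\rceil$ | size parameter |
| $d=K-1$ | number of ratios |
| $\theta=8^{-L}$ | reset probability |
| $\sigma=\eta/L$ | sector angle and smoothing width |
| $\Lambda=8L^2$ | period of the expansion |
| $a=2\pi\sigma/\Lambda$ | decay rate of the coefficients |
| $k=\lceil L^8/\eta\rceil,\ Q=2k+1$ | largest frequency, frequencies per ratio |
| $I=\{-k,\dots,k\}^d,\ N=Q^d$ | bucket indexes and their number |
| $\zeta=e^{-L^4}$ | working accuracy |

*Figure 1: Parameters of the spectral buckets.*

Since $L\ge30$ and $1/\eta\le2^L$, we have $Q\le3L^8/\eta\le e^{2L}$ and $N\le e^{2L^2}$.

**Resets.** We first confine the ratios to a bounded range. Let $R=(1-\theta)\mathrm{Id}+(\theta/K)\mathbf 1\mathbf 1^{\top}$. At every leaf, delete the zero matrices and replace each remaining $M_y$ by $RM_y$. Call the result the *regularized circuit*, and let $\tilde\delta_{A/B}$ be its privacy curve. Call a step *regular* if each of its matrices has the form RM with $M\ge0$ and $M\ne0$. Let

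$$\mathcal C=\{v\in(0,\infty)^K:\ |\ln(v_j/v_K)|\le\Lambda/4\text{ for all }j\}.$$

**Lemma 1 (Resets are harmless).** Every node of the regularized circuit denotes a regular step. Every matrix of a regular step maps $(0,\infty)^K$ into $\mathcal C$, and in particular has no zero row. Moreover, $|\tilde\delta_{A/B}(x)-\delta_{A/B}(x)|\le\tau/8$ for all $x\le\varepsilon+1$.

*Proof.* We have $(RM)(RM')=R(MRM')$, and $MRM'\ne0$ because all entries of R are positive. This proves the first claim.

For v > 0, each coordinate of RMv lies between $(\theta/K)\|Mv\|_1$ and $\|Mv\|_1$. As $\ln(K/\theta)\le3L\le\Lambda/4$, the second claim follows.

Before each round, the regularized system redraws its state uniformly with probability θ. Hence the probability of any event changes by at most rθ in each scenario. So $\delta_{A/B}(x)$ changes by at most $(1+e^{\varepsilon+1})2^h8^{-L}\le\tau/8$. □

### 3.4 Test functions

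Let $\mathbb D=\{v\in\mathbb C^K:\operatorname{Re}v_j>0\text{ for all }j\}$ and $\Omega=\{v\in\mathbb D:|\arg v_j|\le\sigma\text{ for all }j\}$.

**Definition 4 (Test functions).** For $G:\mathbb D\to\mathbb C$, define the *weak* and the *strong* norm

$$\|G\|_+=\sup_{v\in(0,\infty)^K}\frac{|G(v)|}{\|v\|_1},\qquad\|G\|_\Omega=\sup_{v\in\Omega}\frac{|G(v)|}{\|v\|_1}.$$

We call G a *test function* if it is holomorphic, has finite strong norm, and satisfies $G(\lambda v)=\lambda G(v)$ whenever $\lambda\in\mathbb C$ and $v,\lambda v\in\mathbb D$. A regular step acts on test functions by

$$(T_{\mathcal M}G)(v)=\sum_yG(M_yv).$$

Note that $\|G\|_+\le\|G\|_\Omega$ and $T_{\mathcal M\times\mathcal M'}=T_{\mathcal M'}T_{\mathcal M}$. The next bounds hold however many rounds the step contains.

**Lemma 2 (Steps are uniformly bounded).** Let $\mathcal M$ be regular and let G be a test function. Then $T_{\mathcal M}G$ is a test function, and:

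(a) $\|T_{\mathcal M}G\|_\Omega\le K\|G\|_\Omega$.

(b) If $|G(v)|\le c\|v\|_1$ on $\mathcal C$, then $\|T_{\mathcal M}G\|_+\le Kc$.

*Proof.* A nonnegative matrix without zero rows maps $\mathbb D$ into $\mathbb D$ and Ω into Ω. So $T_{\mathcal M}G$ is holomorphic and homogeneous. Each column of a row-stochastic matrix sums to at most K, so $\sum_y\|M_yv\|_1\le K\|v\|_1$ for all $v\in\mathbb C^K$. This gives (a). Together with Lemma 1 it gives (b). □

### 3.5 Spectral buckets

Let ξ be a standard normal random variable. For a measurable $\psi:\mathbb R\to[0,1]$ and s > 0, the function $f(u)=\mathbb E\,\psi(u-s\xi)$ extends to an entire function, and

$$|f(u+it)|\le e^{t^2/(2s^2)}f(u)\qquad(u,t\in\mathbb R). \tag{2}$$

Indeed, f is the convolution of ψ with a Gaussian density, and that density satisfies (2) with equality.

Define the window $\chi(x)=\prod_{j\le d}\Pr[\,|x_j-\xi|\le\Lambda/2\,]$ on $\mathbb R^d$. It has Gaussian decay, its integral is $\Lambda^d$, and $\sum_{l\in\mathbb Z^d}\chi(x+\Lambda l)=1$ for all x.

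For $n\in\mathbb Z^d$, put $|n|=\sum_j|n_j|+|\sum_jn_j|$ and $w_n=e^{-a|n|}\le1$. Since $1+4/a\le Q$ and $ak/2\ge\pi L^5/8$, we have

$$\sum_{n\notin I}w_n\le e^{-ak/2}\sum_{n\in\mathbb Z^d}e^{-a\|n\|_1/2}\le e^{-ak/2}(1+4/a)^d\le e^{2L^2-\pi L^5/8}\le\zeta/4. \tag{3}$$

**Definition 5 (Waves and coefficients).** For $n\in\mathbb Z^d$, and with the principal logarithm, let

$$e_n(v)=\Big(\sum_{j\le K}v_j\Big)\exp\Big(\frac{2\pi i}\Lambda\sum_{j\le d}n_j\operatorname{Log}\frac{v_j}{v_K}\Big).$$

For a test function G, let

$$g(x)=\frac{G(e^{x_1},\dots,e^{x_d},1)}{1+\sum_je^{x_j}},\qquad c_n(G)=\Lambda^{-d}\int_{\mathbb R^d}\chi(x)g(x)e^{-2\pi i\,n\cdot x/\Lambda}\,dx,$$

and let $\Pi G=\sum_{n\in I}c_n(G)e_n$.

The coefficients decay at exactly the rate at which the waves grow on Ω. Section 4.1 depends on this match.

**Lemma 3 (Size of waves and coefficients).** Each $e_n$ is a test function with $\|e_n\|_+=1$ and $\|e_n\|_\Omega\le1/w_n$. Every test function G satisfies

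$$|c_n(G)|\le\|G\|_+\qquad\text{and}\qquad|c_n(G)|\le2w_n\|G\|_\Omega.$$

*Proof.* On $\mathbb D$, the argument of $v_j/v_K$ equals $\arg v_j-\arg v_K\in(-\pi,\pi)$. So $e_n$ is holomorphic and homogeneous. On Ω we have $|\sum_jn_j(\arg v_j-\arg v_K)|\le\sigma|n|$, and this sum vanishes for positive v. This gives both norms of $e_n$.

The first bound on $c_n(G)$ holds because $\chi\ge0$, $\int\chi=\Lambda^d$, and $|g|\le\|G\|_+$ on $\mathbb R^d$. It implies the second bound for n = 0.

For $n\ne0$, put $s_j=-\sigma\operatorname{sgn}(n_j)$ for $j\le d$, put $s_K=\sigma\operatorname{sgn}(\sum_jn_j)$, and let $u=(s_j-s_K)_{j\le d}$. Then $n\cdot u=-\sigma|n|$ and $|u_j|\le2\sigma$.

The function g is holomorphic where all imaginary parts lie in $(-\pi/2,\pi/2)$. Let $z=x+itu$ with $x\in\mathbb R^d$ and $t\in[0,1]$. The vector $v=e^{its_K}(e^{z_1},\dots,e^{z_d},1)$ lies in Ω, and $g(z)=G(v)/\sum_jv_j$ by homogeneity. Since $|\sum_jv_j|\ge\|v\|_1\cos\sigma$, we get $|g(z)|\le\|G\|_\Omega/\cos\sigma$. By (2), $|\chi(z)|\le e^{2\sigma^2d}\chi(x)$.

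We may therefore apply Cauchy's theorem on each line parallel to u and move the integral to $\mathbb R^d+iu$. There the exponential factor has modulus $e^{2\pi n\cdot u/\Lambda}=w_n$. Finally, $e^{2\sigma^2d}/\cos\sigma\le2$, because $\sigma\le1/(2L)$ and $d\le L$. □

**Lemma 4 (Truncation and quadrature).** Let G be a test function.

(a) For $v\in\mathcal C$, we have $|G(v)-\Pi G(v)|\le\zeta\|G\|_\Omega\|v\|_1$.

(b) For $n\in I$, the following finite sum is within $\zeta\|G\|_\Omega$ of $c_n(G)$:

$$\hat c_n(G)=\frac1N\sum_{x\in(\Lambda/Q)I}\ \sum_{l\in\{-1,0,1\}^d}(\chi g)(x+\Lambda l)\,e^{-2\pi i\,n\cdot x/\Lambda}.$$

*Proof.* The function $\bar g(x)=\sum_{l\in\mathbb Z^d}(\chi g)(x+\Lambda l)$ is continuous and Λ-periodic, and its Fourier coefficients are the $c_n(G)$. By Lemma 3 and (3), its Fourier series converges absolutely, and

$$\sum_{n\notin I}|c_n(G)|\le\tfrac12\zeta\|G\|_\Omega. \tag{4}$$

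(a) Let $x_j=\ln(v_j/v_K)$, so that $G(v)=\|v\|_1g(x)$ and $e_n(v)=\|v\|_1e^{2\pi i\,n\cdot x/\Lambda}$. As $|x_j|\le\Lambda/4$, we have $1-\chi(x)\le d\Pr[|\xi|>\Lambda/4]\le2de^{-2L^4}$. The translates of χ sum to 1, so

$$|\bar g(x)-g(x)|\le2(1-\chi(x))\|G\|_+\le\tfrac12\zeta\|G\|_\Omega.$$

Adding (4) proves (a).

(b) If l ranged over all of $\mathbb Z^d$, the sum would be the discrete Fourier coefficient of $\bar g$, which is $\sum_{l\in\mathbb Z^d}c_{n+Ql}(G)$. For $l\neq0$ the index $n+Ql$ lies outside I, so (4) bounds the distance to $c_n(G)$. Each grid point has $|x_j|\le\Lambda/2$. Hence the omitted translates contribute at most $d\Pr[|\xi|\ge\Lambda]\,\|G\|_+\le\frac12\zeta\|G\|_\Omega$. □

**Definition 6 (Spectral buckets).** The *spectral buckets* of a regular step $\mathcal M$ are the $I\times I$ matrix $\mathcal B[\mathcal M]$ with entries $\mathcal B[\mathcal M]_{mn}=c_m(T_{\mathcal M}e_n)$.

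**Lemma 5 (Buckets are bounded and almost multiplicative).** For regular steps $\mathcal M,\mathcal M'$ and $m,n\in I$:

(a) $|\mathcal B[\mathcal M]_{mn}|\le\rho_{mn}:=\min(K,\ 2Kw_m/w_n)$.

(b) $\big|\mathcal B[\mathcal M\times\mathcal M']_{mn}-(\mathcal B[\mathcal M']\mathcal B[\mathcal M])_{mn}\big|\le K^2\zeta/w_n$.

*Proof.* Let $G=T_{\mathcal M}e_n$. Lemmas 2 and 3 give $\|G\|_+\le K$ and $\|G\|_\Omega\le K/w_n$. Part (a) now follows from Lemma 3.

By linearity, the difference in (b) equals $c_m\big(T_{\mathcal M'}(G-\Pi G)\big)$. By Lemma 3, Lemma 2(b) and Lemma 4(a), in this order, its modulus is at most

$$\|T_{\mathcal M'}(G-\Pi G)\|_+\le K\zeta\|G\|_\Omega\le K^2\zeta/w_n.\qquad\square$$

## 4 Controlling the error under composition

### 4.1 Buckets with clipping

We now turn Lemma 5(a) into an operation on approximate buckets.

**Definition 7 (Clipped buckets).** To *clip* an $I\times I$ matrix, project each entry (m, n) onto the disc of radius $\rho_{mn}$ around 0. Then round it, moving it by at most ζ, to a point of that disc whose real and imaginary parts are dyadic numbers with $O(L^4)$ bits.

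We assign a matrix to each node of the regularized circuit.

- At a leaf $\mathcal M$, we compute every $\hat c_m(T_{\mathcal M}e_n)$ to within ζ and clip the result.
- At a node $\mathcal M\times\mathcal M'$ whose children carry P and P′, we clip the product P′P.

The *error* of the matrix P at a node $\mathcal M$ is $\max_{m,n}w_n\,|P_{mn}-\mathcal B[\mathcal M]_{mn}|$.

The weight $w_n$ tolerates larger errors at high frequencies. These are harmless as long as they are multiplied only by small coefficients, which clipping guarantees.

**Lemma 6 (Error of the clipped buckets).** At a node of height at most t, the error is at most $E_t:=2K^2\zeta\,(4KN)^t$.

*Proof.* By Lemma 5(a), each exact entry lies in its disc. Projecting onto the disc therefore does not increase the distance to that entry, so clipping adds at most ζ to the error. We proceed by induction on t.

**Leaves.** We have $\|T_{\mathcal M}e_n\|_\Omega\le K/w_n$. By Lemma 4(b), the error is at most $(K+2)\zeta\le E_0$.

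**Inner nodes.** Suppose that P and P′ have error at most $E_t$, and write $\mathcal B=\mathcal B[\mathcal M]$ and $\mathcal B'=\mathcal B[\mathcal M']$. Then

$$P'P-\mathcal B'\mathcal B=(P'-\mathcal B')P+\mathcal B'(P-\mathcal B).$$

Because P has been clipped,

$$w_n\sum_{l\in I}|(P'-\mathcal B')_{ml}|\,|P_{ln}|\le w_n\sum_{l\in I}\frac{E_t}{w_l}\cdot\frac{2Kw_l}{w_n}=2KNE_t.$$

Because $|\mathcal B'_{ml}|\le K$,

$$w_n\sum_{l\in I}|\mathcal B'_{ml}|\,|(P-\mathcal B)_{ln}|\le KNE_t.$$

With Lemma 5(b) and the final clipping, the new error is at most $3KNE_t+K^2\zeta+\zeta\le E_{t+1}$. □

### 4.2 Reading off delta

The function $(\alpha v-e^x\beta v)_+$ is not analytic, so we smooth it. This happens only once, at the root, and it is the only source of the shift η.

For real x, let $\varphi_x(u)=\mathbb E(1-e^{x+\sigma\xi-u})_+$. By (2), this extends to an entire function of modulus at most $e^2$ on the strip $|\operatorname{Im}u|\le2\sigma$. Hence

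$$F_x(v)=(\alpha v)\,\varphi_x\Big(\operatorname{Log}\frac{\alpha v}{\beta v}\Big)$$

is a test function with $\|F_x\|_\Omega\le8$. For positive v it equals $\mathbb E(\alpha v-e^{x+\sigma\xi}\beta v)_+$. If T is the operator of the root, we therefore have

$$(TF_x)(\mathbf 1)=\mathbb E\,\tilde\delta_{A/B}(x+\sigma\xi). \tag{5}$$

**Definition 8 (Approximated delta).** Let P be the matrix at the root. For $n\in I$, let $f_n$ be a number with rational real and imaginary parts that is within ζ of $\hat c_n(F_x)$. We define

$$D_{A/B}(x)=K\operatorname{Re}\sum_{m,n\in I}P_{mn}f_n.$$

**Lemma 7 (Accuracy of the approximated delta).** For $x\le\varepsilon+\eta/2$,

$$\delta_{A/B}(x+\eta/2)-\tau/2\le D_{A/B}(x)\le\delta_{A/B}(x-\eta/2)+\tau/2.$$

*Proof.* Let $\mathcal B$ be the exact buckets of the root, and write $c_n=c_n(F_x)$. Lemmas 3 and 4 give $|c_n|\le16w_n$ and $|f_n-c_n|\le9\zeta$. Note that $\mathbf 1\in\mathcal C$ and $e_m(\mathbf 1)=\|\mathbf 1\|_1=K$. We pass from the real number $(TF_x)(\mathbf 1)$ to $K\sum P_{mn}f_n$ in four replacements.

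1. Replace $F_x$ by $\Pi F_x$, which yields $\sum_nc_n(Te_n)(\mathbf 1)$. By Lemmas 4(a) and 2(b), this costs at most $8K^2\zeta$.
2. Replace each $(Te_n)(\mathbf 1)$ by $(\Pi Te_n)(\mathbf 1)=K\sum_m\mathcal B_{mn}$. By Lemma 4(a), it changes by at most $K^2\zeta/w_n$. The total cost is at most $16NK^2\zeta$.
3. Replace $\mathcal B$ by P. By Lemma 6, this costs at most $16KN^2E_h$.
4. Replace $c_n$ by $f_n$. Since $|P_{mn}|\le K$, this costs at most $9K^2N^2\zeta$.

We have $4KN\le e^{3L^2}$ and $h+3\le L$. So the four costs sum to at most

$$65K^3N^2(4KN)^h\zeta\le(4KN)^{h+3}\zeta\le e^{3L^3-L^4}\le\tau/8.$$

Next, $\Pr[\sigma\xi>\eta/2]\le e^{-L^2/8}\le\tau/8$. The curve $\tilde\delta_{A/B}$ is nonincreasing with values in [0, 1]. Thus the expectation in (5) lies between $\tilde\delta_{A/B}(x+\eta/2)-\tau/8$ and $\tilde\delta_{A/B}(x-\eta/2)+\tau/8$. By Lemma 1, returning to $\delta_{A/B}$ costs another τ/8. □

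### 4.3 Soundness, tightness and running time

We can now state the main result. All input numbers are rational. Let S be the number of nodes of the circuit plus the total number of matrices at its leaves. Let b bound both $\log_2S$ and the bit length of each input number.

**Theorem 1 (Spectral buckets are sound and tight).** There is a deterministic algorithm with the following property. Its input is a composition circuit of depth h with K hidden states, initial distributions α and β, a value ε ≥ 0, and $\eta,\tau\in(0,1/2]$. It outputs rational numbers with

$$\delta(\varepsilon+\eta)-\tau\le\delta^{\mathrm{low}}\le\delta(\varepsilon)\le\delta^{\mathrm{up}}\le\delta(\varepsilon-\eta)+\tau.$$

In particular, A and B are $(\varepsilon,\delta^{\mathrm{up}})$-ADP, and $\delta^{\mathrm{up}}-\delta^{\mathrm{low}}\le2\eta+2\tau$. The number of bit operations is at most

$$S\cdot b^{O(1)}\cdot L^{O(K)}\cdot\eta^{-3(K-1)},\qquad L=O\Big(K+h+\varepsilon+\log\frac1{\eta\tau}\Big).$$

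*Proof.* Define $D_{B/A}$ by exchanging α and β, and let $D=\max(D_{A/B},D_{B/A})$. Lemma 7 then holds for D and δ. The algorithm outputs

$$\delta^{\mathrm{low}}=D(\varepsilon+\eta/2)-\tau/2,\qquad\delta^{\mathrm{up}}=D(\varepsilon-\eta/2)+\tau/2.$$

Lemma 7 gives the four inequalities. The bound on the gap follows because δ is 1-Lipschitz.

It remains to count operations. An inner node needs $O(N^3)$ arithmetic operations on numbers with $O(L^4)$ bits. For a leaf with q matrices, each of the $N^2$ entries is a sum of $3^dNq$ terms. Each $f_n$ is a sum of $3^dN$ terms.

Every term is built from elementary functions and the normal distribution function Φ, since

$$\varphi_x(u)=\Phi\Big(\frac{u-x}\sigma\Big)-e^{x-u+\sigma^2/2}\,\Phi\Big(\frac{u-x}\sigma-\sigma\Big).$$

The quadrature points have coordinates at most $3\Lambda/2$ in absolute value. Thus all intermediate values, and the reciprocals of all denominators and arguments of logarithms, are at most $2^{\mathrm{poly}(L,b)}$. Each term can therefore be evaluated to the required precision in $\mathrm{poly}(L,b)$ bit operations. Finally, $3^dN^3\le L^{O(K)}\eta^{-3(K-1)}$. □

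**Corollary 1.** For every fixed K, bounds satisfying (1) can be computed in each of the following cases.

(a) For r repetitions of one step, in time polynomial in the size of the step, $\log r$, ε, $1/\eta$ and $\log(1/\tau)$.

(b) For r different steps, in time r times such a polynomial.

(c) For the infinite repetition of one step, in time polynomial in its size, ε, $1/\eta$ and $\log(1/\tau)$. Here we assume that every state can reach an absorbing state that outputs only an end symbol.

The size includes the bit lengths of the other input numbers.

*Proof.* For (a), repeated squaring gives a circuit with $O(\log r)$ nodes. For (b), use a balanced tree of depth $\lceil\log_2r\rceil$.

For (c), from any state the system is absorbed within K rounds with probability at least $2^{-bK}$. Let $j=\lceil\varepsilon\rceil+3+\lceil\log_2(1/\tau)\rceil$ and $r=K2^{bK}j$. The first r outputs, padded with end symbols, differ from the infinite sequence with probability at most $e^{-j}$. At arguments up to ε + 1, the two privacy curves thus differ by at most $(1+e^{\varepsilon+1})e^{-j}\le\tau/4$. Apply (a) with τ/2, and widen both bounds by τ/4. □

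## 5 Limits of accounting with hidden memory

The Exponential Time Hypothesis (ETH), together with the sparsification lemma [10], gives a constant κ > 0 such that 3-SAT with n variables and m clauses cannot be decided in time $O(2^{\kappa(n+m)})$. Our reductions use circuits with different steps in different rounds.

**Theorem 2 (The shift and the exponent are necessary).**

(a) For K = 4, it is NP-hard to decide whether $\delta(1)=0$ or $\delta(1)\ge\tau_0$, where $\tau_0>0$ is given in binary. Hence, unless P = NP, no algorithm polynomial in the input length and $\log(1/\tau)$ outputs U with $\delta(1)\le U\le C\delta(1)+\tau$, for any factor C.

(b) Under ETH, no algorithm achieves (1) in time $f(K)\cdot(\text{input length}+\log(1/\tau))^{o(K)}$ for any function f. This holds even for ε = 1 and η = 1/2.

*Proof.* **Exact equations.** We reduce from the following problem. There are r Boolean variables and at most r equations, each stating that a sum of at most three variables equals 1. The question is whether the equations have a common solution.

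A standard gadget reduces 3-SAT to this problem. Add $x+\bar x=1$ for each variable x. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add four fresh variables and the equations

$$\bar\ell_1+u_1+u_2=1,\qquad\ell_2+u_2+u_3=1,\qquad\bar\ell_3+u_3+u_4=1.$$

These can be satisfied exactly when the clause is true. As $r=2n+4m$, the problem is NP-hard, and under ETH it cannot be solved in time $O(2^{\kappa r/4})$.

**The two scenarios.** For $j=1,\dots,t$, let $Y_j(x)=p_{j,0}\prod_{l\le r}p_{j,l}^{x_l}$ on $\{0,1\}^r$, with positive rationals $p_{j,l}$ chosen below. Put

$$H(x)=\sum_{j\le t}\big(Y_j(x)+Y_j(x)^{-1}\big)\ge2t,\qquad Z=\sum_xH(x)\ge2t\,2^r.$$

Each $Y_j^{\pm1}$ is proportional to a product distribution, so Z is computable in polynomial time. For a rational $c\in(0,4t]$ and $x\in\{0,1\}^r$, let

$$P_A(x)=\frac{H(x)+c}{10Z},\qquad P_B(x)=\frac{H(x)}{10Z}.$$

In both scenarios, the remaining mass goes to an extra sequence $\bot^r$.

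Both distributions are mixtures of the same 2t + 2 product distributions: the 2t just mentioned, the uniform one, and the point mass at $\bot^r$. They therefore arise from r steps with diagonal matrices and K = 2t + 2.

We have $P_B(\bot^r)=0.9$ and $P_A(\bot^r)\in[0.7,0.9]$, and $P_A\ge P_B$ elsewhere. For ε ≥ 1/2 it follows that $\delta_{B/A}(\varepsilon)=0$ and

$$\delta(\varepsilon)=\frac1{10Z}\sum_x\big(c-(e^\varepsilon-1)H(x)\big)_+. \tag{6}$$

**Part (a).** Take t = 1. Assign the first primes to the equations, one each, and let W be their product. Let $WY_1(x)$ be the product of these primes, each raised to the left-hand side of its equation.

If x is a solution, then $Y_1(x)=1$ and H(x) = 2. Otherwise $WY_1(x)$ is a positive integer different from W, so $H(x)\ge2+\gamma$ with $\gamma=1/(2W^2)\le1/8$.

Choose a rational c between $(e-1)(2+\gamma/2)$ and $(e-1)(2+\gamma)$; note that c < 4. By (6), δ(1) = 0 if there is no solution, and $\delta(1)\ge\tau_0:=\gamma/(20Z)$ otherwise. All numbers have polynomial bit length. An output U for $\tau=\tau_0/2$ separates the two cases.

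**Part (b).** Fix t and split the equations into t groups of at most $\lceil r/t\rceil$ each. Within group j, multiply the equations by $1,4,4^2,\dots$ and add them. This gives one equation $\langle a_j,x\rangle=b_j$ with integer coefficients at most $4^{\lceil r/t\rceil}$. Each original left-hand side is at most 3, so there are no carries in base 4, and the new equation is equivalent to its group.

Let $Y_j(x)=(8t)^{\langle a_j,x\rangle-b_j}$ and c = 4t. Then H(x) = 2t for solutions, and $H(x)\ge8t$ otherwise. By (6), a solution implies $\delta(1)\ge1/(20Z)$. If there is no solution, then δ(1/2) = 0, because $8(e^{1/2}-1)>4$. So $\delta^{\mathrm{up}}$ for ε = 1, η = 1/2 and $\tau=1/(40Z)$ decides the instance.

The input length and $\log(1/\tau)$ are at most $(tr4^{\lceil r/t\rceil})^{O(1)}$, with an absolute constant in the exponent, and the instance can be built within such a bound. An algorithm as in (b) would therefore solve the equations in time $O_t\big(r^{O_t(1)}\,2^{r\cdot o(t)/t}\big)$. For a sufficiently large constant t, this contradicts ETH. □

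## 6 Conclusion and future work

We have shown that independence is not needed for computing sound and tight bounds on r-fold ADP in time polylogarithmic in r. A bounded hidden memory suffices, however slowly it mixes. Under ETH, the exponent of the running time has the optimal order in the number of hidden states.

Three questions remain open. The first is whether the result extends to attackers who choose inputs adaptively while the state stays hidden. The second is whether time polynomial in both K and $\log r$ is possible when τ is only polynomially small, a regime that Theorem 2 does not cover. The third is how few frequencies suffice in practice for systems such as the one in Section 1.3.
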